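\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ob}{\omega_{\mathrm{ball}}}
\newcommand{\op}{\omega_{\mathrm{poly}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Sharp Local Recovery of Density Maximizers via Minimization of the Expected Reconstruction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a mode of a piecewise affine score model is recovered by minimizing the expected reconstruction error at noise level $\sigma$. When the mode has distance at least $r$ from the boundary of its cell in $\R^d$, Hoang, Krumscheid, Rauhut, and Tempone bounded the error by $\exp(-(1+o(1))r^2/(8\sigma^2))$. We show that, under the same hypotheses, the error is $\Oh(\sigma^{-1}e^{-r^2/(2\sigma^2)})$ and that this rate is attained. We also compute the worst-case error over all such models, including its leading constant, with a relative error $\Oh(\sigma^2)$ that is uniform in the dimension. For a ReLU network with $M$ hidden units, our bounds replace the requirement $r/\sigma\ge\sqrt d$ by a threshold of order $\sqrt{\log(Md)}$. Finally, we extend the recovery guarantee to the sharpness-aware objective used in adversarial purification, again with the optimal exponent.
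\end{abstract}

\section{Introduction}

Small, carefully chosen perturbations can change the prediction of a neural network~\cite{szegedy}. Adversarial purification counters them by moving the input to a nearby point that is typical for the data before classifying it~\cite{yoon,nie}. Hoang et al.~\cite{hoang} introduced a deterministic purifier, PurSAMERE, which applies sharpness-aware minimization (SAM)~\cite{foret} to the expected reconstruction error of a score model. Its theoretical basis is a local recovery theorem: if the score model is piecewise affine and has a mode well inside one of its cells, then the minimizer of the reconstruction error over an inner part of that cell approaches the mode exponentially fast as the noise level decreases.

That theorem leaves three questions open. It has no lower bound, so the true rate is unknown. It requires the cell to contain a ball of radius $\sqrt d\,\sigma$, which is restrictive for images. It also concerns the plain reconstruction error, whereas the purifier minimizes the sharpness-aware one.

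In this paper, we address all three questions. We compare the \emph{gradient} of the reconstruction error with that of a quadratic function, where the earlier proof compares function values. A symmetry argument makes the comparison tight, and we construct score models that attain it. Our analysis has three main outcomes:
\begin{itemize}
\item First, we obtain the \emph{optimal rate}. The exponent is four times that of~\cite{hoang}. We identify the worst-case error together with its constant, and we give the leading term of the error vector for an individual model.
\item Second, our upper bounds are \emph{explicit and need weaker assumptions}. They hold for every local minimizer on a convex search set and do not require the score model to be a gradient. For ReLU networks, they apply at noise levels far above $r/\sqrt d$.
\item Third, we prove recovery for the \emph{sharpness-aware objective}, with an exponent that cannot be improved. This rests on a stability estimate for SAM minimizers that requires no eigenvalue gap.
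\end{itemize}

\section{Related works}

\paragraph{Score matching and reconstruction error} The reconstruction error is the denoising score matching loss~\cite{vincent} evaluated at a single input. Gaussian integration by parts~\cite{stein} turns it into a smoothed version of Hyv\"arinen's criterion $\|s\|^2+2\dv s$~\cite{hyvarinen}. We use this identity and the standard formulas for derivatives of Gaussian convolutions; see, e.g.,~\cite{nesterov}.

\paragraph{Mode seeking with score models} Thamizharasan et al.~\cite{msd} showed on synthetic examples that the optima of score distillation can miss the modes of the density. Xu~\cite{xu} identified a bias that appears when the denoising loss is optimized over its input. The work closest to ours is~\cite{hoang}, whose theorem is, to our knowledge, the best recovery bound in the piecewise affine setting. We take from it the setting and the splitting of the reconstruction error into a quadratic function and a remainder. Its Cauchy--Schwarz argument serves as a preliminary estimate in Lemma~\ref{lem:rough}.

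\paragraph{Sharpness-aware minimization and convex analysis} The maximum of a function over a moving ball was studied by Lewis and Pang~\cite{lewis} under the name robust regularization, and Foret et al.~\cite{foret} used it as a training objective. Bartlett et al.~\cite{bartlett} analyzed the SAM iteration on quadratics. We study instead how the exact minimizer moves when a quadratic is perturbed, starting from Danskin's theorem~\cite{danskin}. Our lower bound uses Moreau envelopes~\cite{rw} to make a potential piecewise quadratic without increasing the Lipschitz constant of its gradient. This device is familiar from smooth convex interpolation~\cite{taylor}.

\section{Method}

\subsection{Purification objectives and the known recovery bound}

We write $\|\cdot\|$ for the Euclidean and operator norms and $B(x,r)$ for the closed ball. For a closed set $D\subset\R^d$, let $D_{-r}=\{x:B(x,r)\subset D\}$. The standard normal density and upper tail are denoted by $\varphi$ and $\overline\Phi$. Let $\varXi\sim\mathcal N(0,\Id)$, and let $\chi_{d+1}$ be the norm of a standard Gaussian vector in $\R^{d+1}$.

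For a score model $s_\theta$ and a sharpness radius $a>0$, the expected reconstruction error and its sharpness-aware version are
\begin{equation}
R_\theta(x;\sigma)=\E\|\varXi+\sigma s_\theta(x+\sigma\varXi;\sigma)\|^2,
\qquad
S_\theta(x;\sigma)=\max_{\|\varepsilon\|\le a}R_\theta(x+\varepsilon;\sigma).
\end{equation}
Given an input $x_{\mathrm{adv}}$, PurSAMERE seeks a minimizer of $S_\theta$ over the convex set $[0,1]^d\cap B(x_{\mathrm{adv}},\varrho_{\mathrm{pur}})$. The analysis in~\cite{hoang} uses the following hypothesis, with constants $L\ge\mu>0$, $\varrho>0$, and $r=\sqrt d\,\varrho$.

\medskip\noindent\textbf{Hypothesis (HKRT):} For $0<\sigma\le\varrho$, the map $s_\theta(\cdot;\sigma)$ is $L$-Lipschitz and is the gradient of a log-density $f_\theta(\cdot;\sigma)$. It is affine on each of $N<\infty$ closed cells that are independent of $\sigma$, cover $\R^d$, and have nonempty disjoint interiors and null boundaries. On one compact cell $D$, the function $f_\theta(\cdot;\sigma)$ is $\mu$-strongly concave, and its maximizer $x^\star_\sigma$ belongs to $D_{-r}$.

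\medskip
Under (HKRT), Theorem~2 of~\cite{hoang} states that every minimizer $x'_\sigma$ of $R_\theta(\cdot;\sigma)$ over $D_{-r}$ satisfies
\begin{equation}\label{eq:old}
\|x'_\sigma-x^\star_\sigma\|\le\frac{\sqrt C}{\sigma\mu}\exp\Bigl(-\frac d8\Bigl(\frac\varrho\sigma-1\Bigr)^2\Bigr),\qquad 0<\sigma\le\varrho,
\end{equation}
with $C$ independent of $\sigma$.

\subsection{The reconstruction error near a zero of the score model}

Our explicit bounds concern one noise level at a time. We write $s=s_\theta(\cdot;\sigma)$ and allow every object in the following assumptions to depend on $\sigma$. The second assumption is optional.

\medskip\noindent\textbf{Assumption 1:} The map $s:\R^d\to\R^d$ is $L$-Lipschitz. There are a closed set $D$ with nonempty interior, a point $x^\star\in D$, and a matrix $H$ with smallest singular value at least $\mu>0$ such that $s(y)=H(y-x^\star)$ on $D$.

\medskip\noindent\textbf{Assumption 2:} Up to a null set, $\{y:s(y)\ne H(y-x^\star)\}$ is covered by $M\ge1$ convex sets that do not meet the interior of $D$.

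\medskip
Hypothesis (HKRT) implies Assumption~1 with $x^\star=x^\star_\sigma$. Assumption~2 holds, for example, if $D$ is an intersection of $M$ half-spaces. Define
\begin{equation}
\ob(t)=\sqrt{\frac2\pi}\,\frac{t^2+2\sqrt d}{t^2-d}\,\Prob(\chi_{d+1}>t),
\qquad
\op(t)=2M\Bigl(1+\frac{\sqrt d}{t}\Bigr)\varphi(t),
\end{equation}
and, for $r>0$,
\begin{equation}\label{eq:alpha}
\alpha(r)=\frac{L(1+2L\sigma^2)}{\mu^2\sigma}\,\omega\Bigl(\frac r\sigma\Bigr).
\end{equation}
Throughout the paper, we may take $\omega=\ob$ if $r/\sigma>\sqrt d$, and we may take $\omega=\op$ if Assumption~2 holds.

\begin{proposition}[Gradient of the Expected Reconstruction Error]\label{prop:grad}
Under Assumption~1,
\[
R_\theta(x;\sigma)=\|\Id+\sigma^2H\|_{\mathrm F}^2+\sigma^2\bigl(\|H(x-x^\star)\|^2+g(x)\bigr),
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, $g\in C^\infty(\R^d)$, and
\begin{equation}\label{eq:grad}
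\|\nabla g(x)\|\le2\mu^2\alpha(r)\Bigl(1+\frac{\|x-x^\star\|}{r}\Bigr),\qquad x\in D_{-r}.
\end{equation}
\end{proposition}

Appendix~\ref{app:grad} contains the proof. The quadratic term pulls a point toward $x^\star$ with strength at least $2\mu^2\|x-x^\star\|$. By~\eqref{eq:grad}, the remainder can balance this pull only within a distance of about $\alpha(r)$.

\subsection{Distance between purified samples and the maxima of the model density}

Our main result shows that this balance describes the error precisely. Its formal version is stated and proved in Appendix~\ref{app:main}.

\begin{theorem}[Sharp Local Recovery (Informal)]\label{thm:informal}
Under Assumption~1, if $\alpha(r)<r$, every local minimizer of $R_\theta$ on a convex set $K$ with $x^\star\in K\subset D_{-r}$ lies within $\alpha(r)/(1-\alpha(r)/r)$ of $x^\star$. Under (HKRT), the bound~\eqref{eq:old} improves to
\begin{equation}\label{eq:new}
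\|x'_\sigma-x^\star_\sigma\|\le\frac C\sigma\exp\Bigl(-\frac{d\varrho^2}{2\sigma^2}\Bigr),
\end{equation}
and this rate is attained. The supremum of the error over all models satisfying (HKRT) with a convex cell $D$ is $(1+\Oh(\sigma^2))\,\Omega$, uniformly in $d$, where
\begin{equation}\label{eq:Omega}
\Omega=\sqrt{\frac2\pi}\,\frac{L}{\mu^2\sigma}\,\Prob\Bigl(\chi_{d+1}>\frac{\sqrt d\,\varrho}{\sigma}\Bigr).
\end{equation}
If nonconvex cells are allowed and $d\ge2$, the supremum is $(2+\Oh(\sigma^2))\,\Omega$.
\end{theorem}

For fixed $d$, the quantity $\Omega$ has order $\sigma^{-d}e^{-d\varrho^2/(2\sigma^2)}$. This is consistent with~\eqref{eq:new}, because $C$ depends on the model, and the worst models use more cells as $\sigma$ decreases.

We next turn to the objective that defines the purifier. The function $S_\theta$ is in general not differentiable at its minimizer, so the balance of gradients above does not apply directly. Nevertheless, the error remains linear in $\alpha(r)$, as we prove in Appendix~\ref{app:sam}.

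\begin{theorem}[Sharpness-Aware Local Recovery (Informal)]\label{thm:saminformal}
Under Assumption~1, if $3\alpha(r)<r$, every local minimizer $x'$ of $S_\theta$ on $\R^d$ that lies in $D_{-(r+a)}$ satisfies
\begin{equation}\label{eq:sam}
\|x'-x^\star\|\le\frac{3(r+a)\,\alpha(r)}{r-3\alpha(r)}.
\end{equation}
When $\alpha(r)$ is small, the same holds for minimizers over a convex subset of $D_{-(r+a)}$ that has $x^\star$ in its interior. The exponent $r^2/(2\sigma^2)$ in this bound is optimal.
\end{theorem}

\section{Examples}

\paragraph{ReLU networks} A closed activation region of a ReLU network with $M$ hidden units is an intersection of at most $M$ half-spaces, whatever the depth. Hence Assumption~2 holds when $D$ is such a region. For $0<\epsilon\le1$, we have $\op(r/\sigma)\le\epsilon$ as soon as
\[
\frac r\sigma\ge\sqrt{2\log(2M\sqrt d/\epsilon)}.
\]
For instance, $d=3072$, $M=10^8$, and $r/\sigma=10$ give $\op<2\cdot10^{-13}$. In this dimension, \eqref{eq:old} requires $r/\sigma>55$.

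\paragraph{Noise-scaled score models} Song and Ermon~\cite{song} use the form $s_\theta(x;\sigma)=\gamma_\theta(x)/\sigma$. Unless $\gamma_\theta$ is constant, its Lipschitz constant is unbounded as $\sigma\to0$, so (HKRT) fails. Our explicit bounds still apply. If $\gamma_\theta$ satisfies Assumption~1 with constants $L_0$ and $\mu_0$, then $\alpha(r)=L_0\mu_0^{-2}(1+2L_0\sigma)\,\omega(r/\sigma)$.

\paragraph{A model that attains the rate} Let $n_1,\dots,n_M$ be distinct unit vectors with $\langle n_i,n_j\rangle\ge1/2$. Put $P=\{y:\langle n_j,y\rangle\le r\text{ for all }j\}$ and
\begin{equation}\label{eq:example}
f_\theta(y)=-\frac\mu2\|y\|^2+\frac\mu4\dist(y,P)^2+\mathrm{Const},\qquad s_\theta=\nabla f_\theta,\qquad D=P\cap[-2r,2r]^d.
\end{equation}
This is a strongly log-concave density with its mode at the origin. We show in Appendix~\ref{app:main} that
\begin{equation}\label{eq:exampleerror}
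x'_\sigma=-\frac{\varphi(r/\sigma)}{2\mu\sigma}\Bigl(\sum_{j=1}^Mn_j+\Oh(\sigma^2)\Bigr).
\end{equation}
The case $M=1$ attains~\eqref{eq:new} in every dimension. Since $\|\sum_jn_j\|\ge M/2$, the linear dependence of $\op$ on $M$ is also necessary when $d\ge2$.

\section{Conclusion}

We have determined the optimal rate and the leading worst-case constant in the local recovery theorem of Hoang et al. We have also extended the guarantee to larger noise levels and to the sharpness-aware objective. For that objective, we have proved optimality of the exponent but not of the polynomial prefactor. Like~\eqref{eq:old}, our results concern exact expectations and the modes of a locally affine model. They do not address the Monte Carlo iteration used in practice or the error made in learning the score.

\appendix
\section{Theoretical analysis}

In all proofs, we translate the coordinates so that $x^\star=0$, and we write
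\[
t=\frac r\sigma,\qquad Y=x+\sigma\varXi,\qquad F(x)=\|Hx\|^2+g(x).
\]
Let $p(\lambda)\propto\lambda^de^{-\lambda^2/2}$ be the density of $\chi=\chi_{d+1}$, and let $G(t)=\Prob(\chi>t)$. Then $-p'(\lambda)=(\lambda-d/\lambda)p(\lambda)$. The density of $\|\varXi\|$ is proportional to $p(\lambda)/\lambda$, and $\varXi/\|\varXi\|$ is independent of $\|\varXi\|$. Hence, for every measurable $q\ge0$,
\begin{equation}\label{eq:bias}
\E\bigl[\|\varXi\|\,q(\|\varXi\|)\bigr]=\E\|\varXi\|\cdot\E q(\chi),
\qquad
\E\bigl[|\varXi_1|\,q(\|\varXi\|)\bigr]=\sqrt{2/\pi}\,\E q(\chi).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

\begin{proof}
Put $u(y)=s(y)-Hy$ and $w(y)=\|s(y)\|^2-\|Hy\|^2$. Both vanish on $D$. Since $D$ has interior points, $\|H\|\le L$. Since $s(0)=0$, we also have $\|s(y)\|\le L\|y\|$. Thus $u$ is $2L$-Lipschitz and
\begin{equation}\label{eq:w}
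|w(y)|\le2L\|y\|\,\|u(y)\|,\qquad\|\nabla w(y)\|\le4L^2\|y\|\quad\text{a.e.}
\end{equation}
Expanding the square in $R_\theta$ and integrating by parts gives the asserted decomposition with
\begin{equation}\label{eq:g}
g(x)=\E w(Y)+\frac2\sigma\E\langle\varXi,u(Y)\rangle=\E W(Y),\qquad W=w+2\dv u.
\end{equation}
The function $g$ is smooth because $W$ has polynomial growth. Differentiating and integrating by parts again, we obtain $\frac12\nabla g=T_1+T_2$, where
\begin{equation}\label{eq:T}
\begin{aligned}
T_1(x)&=\frac1\sigma\E\bigl[\nabla u(Y)^\top\varXi\bigr]=\frac1{\sigma^2}\E\bigl[(\varXi\varXi^\top-\Id)u(Y)\bigr],\\
T_2(x)&=\frac12\E\nabla w(Y)=\frac1{2\sigma}\E\bigl[\varXi\,w(Y)\bigr].
\end{aligned}
\end{equation}
Fix $x\in D_{-r}$ and let $m=1+\|x\|/r$. By~\eqref{eq:alpha}, it suffices to prove
\begin{equation}\label{eq:Tbounds}
\|T_1(x)\|\le\frac L\sigma\,\omega(t),\qquad\|T_2(x)\|\le2L^2\sigma m\,\omega(t).
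\end{equation}
We will use that $\|Y\|\le m\sigma\|\varXi\|$ whenever $\|\varXi\|\ge t$.

\emph{The case $\omega=\ob$.} Let $\widetilde\varXi$ be the projection of $\varXi$ onto $B(0,t)$. Then $x+\sigma\widetilde\varXi\in D$, so
\[
u(Y)=\bigl[s(Y)-s(x+\sigma\widetilde\varXi)\bigr]-\sigma H(\varXi-\widetilde\varXi).
\]
Each of the two terms has norm at most $L\sigma(\|\varXi\|-t)_+$. The second is odd in $\varXi$, while $\varXi\varXi^\top-\Id$ is even, so it does not contribute to $T_1$. Define
\[
J=\E\bigl[|\varXi_1|\,\|\varXi\|\,(\|\varXi\|-t)_+\bigr]=\sqrt{2/\pi}\,\E\bigl[\chi(\chi-t)_+\bigr].
\]
We test the last expression in each line of~\eqref{eq:T} against a unit vector. Rotation invariance and~\eqref{eq:w} give
\[
\|T_1(x)\|\le\frac L\sigma\bigl(J+\E(\|\varXi\|-t)_+\bigr),\qquad\|T_2(x)\|\le2L^2\sigma mJ.
\]
By~\eqref{eq:bias} and $\E\|\varXi\|\le\sqrt d$,
\[
\E(\|\varXi\|-t)_+\le t^{-2}\E\bigl[\|\varXi\|^2(\|\varXi\|-t)_+\bigr]\le\sqrt d\,t^{-2}\E\bigl[\chi(\chi-t)_+\bigr]\le2\sqrt d\,t^{-2}J.
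\]
Moreover, integration by parts yields
\[
G(t)=\int_t^\infty(\lambda-t)\Bigl(\lambda-\frac d\lambda\Bigr)p(\lambda)\,\mathrm d\lambda\ge\Bigl(1-\frac d{t^2}\Bigr)\E\bigl[\chi(\chi-t)_+\bigr].
\]
Hence $(1+2\sqrt d\,t^{-2})J\le\ob(t)$, and~\eqref{eq:Tbounds} follows.

\emph{The case $\omega=\op$.} Each convex set in Assumption~2 misses the interior of $B(x,r)$. By separation, it lies in a half-space $\{y:\langle n_j,y-x\rangle\ge r\}$ with $\|n_j\|=1$. On the open complement of these half-spaces, $u$ vanishes almost everywhere, hence everywhere. Therefore $\nabla u(Y)$ and $\nabla w(Y)$ vanish outside the event $\mathcal A=\bigcup_j\{\langle n_j,\varXi\rangle\ge t\}$. Splitting $\varXi$ into its components along and orthogonal to $n_j$, and using $\overline\Phi(t)\le\varphi(t)/t$, we find
\begin{equation}\label{eq:union}
\E\bigl[\|\varXi\|\one_{\mathcal A}\bigr]\le M\bigl(\varphi(t)+\sqrt d\,\overline\Phi(t)\bigr)\le\tfrac12\op(t).
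\end{equation}
The first expression in each line of~\eqref{eq:T}, together with $\|\nabla u\|\le2L$ and~\eqref{eq:w}, now gives~\eqref{eq:Tbounds}.
\end{proof}

\subsection{Theorem: Sharp Local Recovery}\label{app:main}

The precise form of Theorem~\ref{thm:informal} is as follows.

\begin{theorem}[Sharp Local Recovery (Formal)]\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] Let Assumption~1 hold, let $K$ be convex with $x^\star\in K\subset D_{-r}$, and suppose $\alpha(r)<r$. Every local minimizer $x'$ of $R_\theta(\cdot;\sigma)$ on $K$ satisfies
\[
\|x'-x^\star\|\le\frac{\alpha(r)}{1-\alpha(r)/r}.
\]

\item[(b)] Fix $L\ge\mu>0$ and $\varrho>0$. Let $\mathcal E_d(\sigma)$ be the supremum of $\|x'_\sigma-x^\star_\sigma\|$ over all models and cells satisfying (HKRT) and all minimizers $x'_\sigma$ of $R_\theta(\cdot;\sigma)$ over $D_{-r}$. Let $\mathcal E^{\mathrm{cvx}}_d(\sigma)$ be the same supremum restricted to convex $D$. With $\Omega$ as in~\eqref{eq:Omega}, there are $C,\sigma_0>0$, depending only on $L,\mu,\varrho$, such that for $\sigma\le\sigma_0$,
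\[
\Bigl|\frac{\mathcal E_d^{\mathrm{cvx}}(\sigma)}{\Omega}-1\Bigr|\le C\sigma^2\quad(d\ge1),
\qquad
\Bigl|\frac{\mathcal E_d(\sigma)}{\Omega}-2\Bigr|\le C\sigma^2\quad(d\ge2).
\]

\item[(c)] For every model satisfying (HKRT), there is a constant $C$ such that~\eqref{eq:new} holds for all $0<\sigma\le\varrho$ and all minimizers $x'_\sigma$ over $D_{-r}$.

\item[(d)] Let Assumption~1 hold with $s$, $D$, $H$, $x^\star$ independent of $\sigma$ and $B(x^\star,r)\subset D$. Suppose that, for some $r'>r$, unit vectors $n_j$, and vectors $b_j$,
\[
s(y)=H(y-x^\star)+\sum_{j=1}^Mb_j\bigl(\langle n_j,y-x^\star\rangle-r\bigr)_+,\qquad y\in B(x^\star,r').
\]
Fix $0<r_0<r$. As $\sigma\to0$, every minimizer $x'_\sigma$ of $R_\theta(\cdot;\sigma)$ over $D_{-r_0}$ satisfies
\[
x'_\sigma-x^\star=-\frac{\varphi(r/\sigma)}{\sigma}\Bigl((H^\top H)^{-1}\sum_{j=1}^M\langle b_j,n_j\rangle n_j+\Oh(\sigma^2)\Bigr).
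\]

\item[(e)] The model~\eqref{eq:example} satisfies Assumption~2 and (HKRT) with $L=\mu$. Its minimizers over $D_{-r}$ satisfy~\eqref{eq:exampleerror}.
\end{itemize}
\end{theorem}

In (d) and (e), the implied constants may depend on the model. Part~(d) with $M=1$ describes a mode with a single nearest kink. If $s$ is a gradient, then $b_1n_1^\top$ is symmetric, so $b_1$ is a multiple of $n_1$. The leading term is then nonzero whenever $b_1\ne0$, and the rate~\eqref{eq:new} is exact for every such model.

To track the dimension, put $\varrho=r/\sqrt d$. We call a quantity \emph{negligible} if its norm is at most $Ce^{-ct^2}$ for $\sigma\le\sigma_0$, where $C,c,\sigma_0>0$ depend only on $L,\mu,\varrho$. We always take $\sigma_0\le\varrho/2$, so that
\[
d\le t^2/4,\qquad 1/\sigma\le t/\varrho.
\]
Consequently, negligible quantities are $\Oh(\sigma^2)$, and they remain negligible after multiplication by fixed powers of $d$, $t$, and $1/\sigma$. Gaussian concentration~\cite[Eq.~(8.89)]{fr} gives
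\begin{equation}\label{eq:conc}
\Prob(\|\varXi\|\ge t)\le e^{-(t-\sqrt d)^2/2}\le e^{-t^2/8}.
\end{equation}
By~\eqref{eq:bias} and the Cauchy--Schwarz inequality, $G(t)$ and $\Omega$ are negligible. We need two lemmas.

\begin{lemma}\label{lem:tail}
For $t^2\ge4d$ and $c>0$, with an absolute implied constant,
\[
G(t\pm t^{-3})=(1+\Oh(t^{-2}))\,G(t),\qquad G((1+c)t)\le e^{-3ct^2/4}\,G(t).
\]
\end{lemma}

\begin{lemma}\label{lem:rough}
Let Assumption~1 hold with $x^\star=0\in D_{-r}$. There is a negligible $\eta$ such that
\[
|g(x)|+\|\nabla^2g(x)\|\le\eta\,(1+\|x\|^2),\qquad x\in D_{-r}.
\]
Moreover, every minimizer of $F$ over $D_{-r}$ is negligible.
\end{lemma}

We also use two facts from convex analysis.
\begin{itemize}
\item[(C1)] Let $\ell$ be a proper polyhedral convex function, and let $\psi(y)=\min_z\{\ell(z)+\frac12\|y-z\|^2\}$, with minimizing point $z(y)$. Then $\psi$ is convex and differentiable, and $\nabla\psi(y)=y-z(y)\in\partial\ell(z(y))$. This gradient is $1$-Lipschitz and is affine on each of finitely many polyhedra covering $\R^d$. See~\cite[Theorem~2.26 and Chapter~12, especially Proposition~12.30]{rw}.
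\item[(C2)] If differentiable convex functions on $\R^d$ converge pointwise to a differentiable convex function, then their gradients converge pointwise~\cite[Theorem~25.7]{rock}.
\end{itemize}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The segment from $x'$ to $0$ lies in $K$, so $\langle\nabla F(x'),x'\rangle\le0$. By~\eqref{eq:grad},
\[
\mu^2\|x'\|^2\le\|Hx'\|^2\le\tfrac12\|\nabla g(x')\|\,\|x'\|\le\mu^2\alpha(r)\bigl(1+\|x'\|/r\bigr)\|x'\|.
\]
Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In this proof, all implied constants and smallness conditions on $\sigma$ depend only on $L,\mu,\varrho$.

\emph{Step 1: upper bounds.} Since $d/t^2=\sigma^2/\varrho^2$, the choice $\omega=\ob$ gives $\alpha(r)=(1+\Oh(\sigma^2))\Omega$, and $\alpha(r)/r$ is negligible. If $D$ is convex, so is $D_{-r}$, and part~(a) gives the upper bound on $\mathcal E_d^{\mathrm{cvx}}$.

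For general $D$, Lemma~\ref{lem:rough} shows that a minimizer $x'$ has $\|x'\|\le\sigma t^{-3}$ for small $\sigma$. Hence the segment $[0,x']$ lies in $D_{-r_-}$, where $r_-=\sigma(t-t^{-3})$. From $F(x')\le F(0)$ and~\eqref{eq:grad},
\[
\mu^2\|x'\|^2\le g(0)-g(x')\le2\mu^2\alpha(r_-)\bigl(1+\|x'\|/r_-\bigr)\|x'\|.
\]
We have $\alpha(r_-)\le(1+\Oh(\sigma^2))\alpha(r)$. This follows from Lemma~\ref{lem:tail} for $\ob$, and from $\varphi(t-t^{-3})\le e^{1/t^2}\varphi(t)$ for $\op$. Thus, for either admissible choice of $\omega$,
\begin{equation}\label{eq:general}
\|x'\|\le(2+\Oh(\sigma^2))\,\alpha(r).
\end{equation}
This gives the upper bound on $\mathcal E_d$.

\emph{Step 2: construction of the models.} Fix $\sigma$ and put
\[
t_1=t+t^{-3},\qquad r_1=\sigma t_1,\qquad h=\frac{\mu r}{L+\mu}.
\]
Choose finite sets $V_1\subset V_2\subset\cdots$ in the hemisphere $\{n:\|n\|=1,\ \langle n,e_1\rangle\ge0\}$ that contain the coordinate vectors $e_1,\dots,e_d$ and have dense union. Define
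\begin{align*}
\ell_k(y)&=\max_{n\in V_k}(\langle n,y\rangle-r_1)_+,\qquad
\psi_k(y)=\min_z\bigl\{h\ell_k(z)+\tfrac12\|y-z\|^2\bigr\},\\
f_k(y)&=-\frac\mu2\|y\|^2+(L+\mu)\psi_k(y)-(L-\mu)\psi_k(-y).
\end{align*}
We use $\nabla f_k$ as the score model at every noise level and verify (HKRT).

By (C1), $\|\nabla\psi_k\|\le h$ and $0\preceq\nabla^2\psi_k\preceq\Id$ almost everywhere. Hence $-L\Id\preceq\nabla^2f_k\preceq L\Id$, so $\nabla f_k$ is $L$-Lipschitz. It is piecewise affine by (C1). Next,
\[
0\le\psi_k(y)\le h\ell_k(y)\le h(\|y\|-r)_+\le\frac{h\|y\|^2}{4r},
\]
so $f_k(y)\le-\mu\|y\|^2/4$ and $f_k(0)=0$. Thus $f_k$ is a log-density up to an additive constant, and $0$ is its unique maximizer. Finally, $f_k(y)=-\mu\|y\|^2/2$ on the compact polytope
\[
P_k=\{y:|\langle n,y\rangle|\le r_1\text{ for all }n\in V_k\}\supset B(0,r_1).
\]
Cut $\R^d$ along the facet hyperplanes of $P_k$ and of all affine pieces, and merge the cells inside $P_k$. This gives (HKRT) with $D=P_k$ and $H=-\mu\Id$.

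\emph{Step 3: the gradient at the mode.} Write $y^+=((y_1)_+,y_2,\dots,y_d)$. As $k\to\infty$, the functions $\ell_k$ converge locally uniformly to
\[
(\|y^+\|-r_1)_+=\dist(y,Z),\qquad Z=B(0,r_1)+\{-\lambda e_1:\lambda\ge0\}.
\]
The minimum defining $\psi_k(y)$ is attained in $B(y,h)$. Hence $\psi_k$ converges pointwise to
\[
\psi(y)=\min_z\bigl\{h\dist(z,Z)+\tfrac12\|y-z\|^2\bigr\}=\kappa(\|y^+\|),
\]
where $\kappa(0)=0$ and $\kappa'(\lambda)=\min\{(\lambda-r_1)_+,h\}$. The last equality follows by minimizing along the segment from $y$ to its projection onto $Z$.

On $\{y_1<0\}$, the function $\psi$ does not depend on $y_1$. On $\{y_1>0\}$, it is radial, so $\nabla^2\psi(y)y=\kappa''(\|y\|)y$ almost everywhere. By~\eqref{eq:bias},
\[
\E\bigl[e_1^\top\nabla^2\psi(\sigma\varXi)\varXi\bigr]
=\E\bigl[(\varXi_1)_+\one_{\{t_1<\|\varXi\|<t_1+h/\sigma\}}\bigr]
=\frac{G(t_1)-G(t_1+h/\sigma)}{\sqrt{2\pi}}.
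\]
Replacing $\nabla^2\psi(\sigma\varXi)$ by $\nabla^2\psi(-\sigma\varXi)$ reverses the sign. The limiting model has $\nabla u(y)=(L+\mu)\nabla^2\psi(y)-(L-\mu)\nabla^2\psi(-y)$. Since $h/\sigma=\mu t/(L+\mu)$, Lemma~\ref{lem:tail} gives
\[
\langle e_1,T_1(0)\rangle=\frac{2L}{\sigma\sqrt{2\pi}}\bigl(G(t_1)-G(t_1+h/\sigma)\bigr)=(1+\Oh(\sigma^2))\,\mu^2\Omega.
\]
By (C2), $\nabla\psi_k\to\nabla\psi$ pointwise, and these gradients are bounded by $h$. Dominated convergence in the second formula for $T_1$ in~\eqref{eq:T} shows that $\langle e_1,T_1(0)\rangle$ for $\nabla f_k$ is within $\sigma^2\mu^2\Omega$ of the value above when $k$ is large. Fix such a $k$. By~\eqref{eq:Tbounds}, $\|T_2(0)\|=\Oh(\sigma^2)\mu^2\Omega$. Therefore
\[
\tfrac12\partial_1g(0)=(1+\Oh(\sigma^2))\,\mu^2\Omega.
\]

\emph{Step 4: lower bounds.} For small $\sigma$, we have $2\Omega\le\sigma t^{-3}$, so $B(0,2\Omega)\subset(P_k)_{-r}$. Step~3 and the Hessian bound of Lemma~\ref{lem:rough} provide a constant $C$ such that, with $\tau=(1-C\sigma^2)\Omega>0$,
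\begin{equation}\label{eq:push}
\partial_1F(x)>2\mu^2(x_1+\tau),\qquad x\in B(0,2\Omega).
\end{equation}
Thus $F$ has no critical point in $B(0,\tau)$. This ball lies in the interior of the compact set $(P_k)_{-r}$, so every minimizer over that set has norm at least $\tau$. Hence $\mathcal E_d^{\mathrm{cvx}}(\sigma)\ge\tau$.

Now let $d\ge2$ and $z=-2\tau e_1$. Integrating~\eqref{eq:push} from $z$ to $0$ gives $F(z)<F(0)$. Split $P_k$ into the cell $D=B(0,r)\cup B(z,r)$ and the closure of $P_k\setminus D$; hypothesis (HKRT) still holds. We claim that $D_{-r}=\{0,z\}$. A ball of radius $r$ contained in $D\subset[0,z]+B(0,r)$ must have its center $x$ on the segment $[0,z]$. If $x$ is not an endpoint, then $x+re_2\notin D$. This proves the claim. The minimizer over $D_{-r}$ is therefore $z$, and $\mathcal E_d(\sigma)\ge2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We first show that (HKRT) implies Assumption~2 with $M=2^{N-1}$. Let $D_1,\dots,D_N$ be the cells, and let $u_i$ be the affine map that agrees with $u$ on $D_i$. At most $N-1$ of these maps are not identically zero. For each of them, choose a hyperplane containing its zero set. The complement of the hyperplanes consists of at most $2^{N-1}$ open convex chambers. For each chamber $U$,
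\[
U\cap\{u\ne0\}=U\cap\bigcup_{i:\,u_i\not\equiv0}D_i.
\]
This set is both open and closed in $U$, so it is empty or equal to $U$. The chambers of the second kind miss $D$ and cover $\{u\ne0\}$ up to a null set, as required.

Now~\eqref{eq:general} with $\omega=\op$ proves~\eqref{eq:new} for $\sigma\le\sigma_0$. For $\sigma_0\le\sigma\le\varrho$, the error is at most the diameter of $D$, and it suffices to enlarge $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d) and (e)]
For (d), apply Lemma~\ref{lem:rough} with $r_0$ in place of $r$. It shows that $x'_\sigma\to0$. For small $\sigma$, the segment $[0,x'_\sigma]$ thus lies in the interior of $D_{-r_0}$, and $\nabla F(x'_\sigma)=0$. The Hessian bound of the same lemma gives
\begin{equation}\label{eq:linear}
\bigl(H^\top H+\Oh(\sigma^2)\bigr)x'_\sigma=-T_1(0)-T_2(0).
\end{equation}
Almost everywhere on $B(0,r')$, we have $\nabla u(y)=\sum_jb_jn_j^\top\one_{\{\langle n_j,y\rangle>r\}}$. Moreover,
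\[
\E\bigl[\varXi\one_{\{\langle n_j,\varXi\rangle>t\}}\bigr]=\varphi(t)n_j,
\qquad
\E\bigl[\|\varXi\|\one_{\{\sigma\|\varXi\|>r'\}}\bigr]=\Oh\bigl(\sigma^{1-d}e^{-(r')^2/(2\sigma^2)}\bigr)=o(\sigma^2\varphi(t)).
\]
Using~\eqref{eq:w}, \eqref{eq:T}, and~\eqref{eq:union}, we obtain
\[
T_1(0)=\frac{\varphi(t)}\sigma\Bigl(\sum_j\langle b_j,n_j\rangle n_j+o(\sigma^2)\Bigr),\qquad T_2(0)=\Oh(\sigma\varphi(t)).
\]
Substitution into~\eqref{eq:linear} proves~(d).

For (e), let $\Pi$ be the projection onto $P$. Fact (C1), applied to the convex indicator of $P$, shows that $s(y)=-\mu y+\frac\mu2(y-\Pi y)$ is piecewise affine, with Jacobian between $-\mu\Id$ and $-\frac\mu2\Id$. It equals $-\mu y$ on $P$. Choosing cells as in Step~2 gives (HKRT), and the $M$ open half-spaces covering $\R^d\setminus P$ give Assumption~2.

Let $r'>r$ be close to $r$. A point of $B(0,r')$ that violates the $j$th constraint of $P$ is close to $rn_j$, and so is its projection onto the $j$th hyperplane. All other constraints are strict near $rn_j$. Hence $y-\Pi y=\sum_jn_j(\langle n_j,y\rangle-r)_+$ on $B(0,r')$. Part~(d) with $b_j=\mu n_j/2$ gives~\eqref{eq:exampleerror} for the minimizers over $D_{-r/2}$. For small $\sigma$, they are close to $0$ and satisfy $\langle n_j,x'_\sigma\rangle<0$ for all $j$, so they belong to $D_{-r}$. The minimizers over the two sets therefore coincide.
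\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $\lambda>0$, we have
\[
p(\lambda)=\int_\lambda^\infty(v-d/v)p(v)\,\mathrm dv\ge(\lambda-d/\lambda)G(\lambda).
\]
Also, $\int_\lambda^\infty v^de^{-v^2/2}\,\mathrm dv\ge\lambda^{d-1}e^{-\lambda^2/2}$, which means $G(\lambda)\ge p(\lambda)/\lambda$. Thus
\[
\lambda-d/\lambda\le-(\log G)'(\lambda)\le\lambda.
\]
Since $G$ is decreasing, integrating the upper bound between $t$ and $t\pm t^{-3}$ proves the first claim. The lower bound is at least $3t/4$ for $\lambda\ge t$, and integrating it over $[t,(1+c)t]$ proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
By~\eqref{eq:g}, $g(x)=\E W(Y)$ and $\nabla^2g(x)=\sigma^{-2}\E[(\varXi\varXi^\top-\Id)W(Y)]$. We have $|W(y)|\le L^2\|y\|^2+4dL$ almost everywhere, and $W(Y)=0$ if $x\in D_{-r}$ and $\|\varXi\|<t$. The Cauchy--Schwarz inequality, $\E\|\varXi\|^8=\Oh(d^4)$, and~\eqref{eq:conc} give
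\[
|g(x)|+\|\nabla^2g(x)\|\le Cd^2(1+\sigma^{-2})e^{-t^2/16}\,(1+\|x\|^2),
\]
with $C$ depending only on $L$ and $\varrho$. This proves the first claim. A minimizer $x'$ satisfies
\[
\mu^2\|x'\|^2\le g(0)-g(x')\le\eta(2+\|x'\|^2).
\]
Hence $\|x'\|^2\le4\eta/\mu^2$ once $\eta\le\mu^2/2$.
\end{proof}

\subsection{Theorem: Sharpness-Aware Local Recovery}\label{app:sam}

We now make Theorem~\ref{thm:saminformal} precise.

\begin{theorem}[Sharpness-Aware Local Recovery (Formal)]\label{thm:sam}
Let $a,r>0$. In (a) and (b), suppose that Assumption~1 holds and $3\alpha(r)<r$.
\begin{itemize}
\item[(a)] Every local minimizer of $S_\theta(\cdot;\sigma)$ on $\R^d$ that belongs to $D_{-(r+a)}$ satisfies~\eqref{eq:sam}.
\item[(b)] Let $K$ be convex with $B(x^\star,\beta)\subset K\subset D_{-(r+a)}$, where $\beta>0$ and
\begin{equation}\label{eq:beta}
2\alpha(r)(\beta+2a)(\beta+r+a)<r\beta^2.
\end{equation}
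Every minimizer of $S_\theta(\cdot;\sigma)$ over $K$ is an interior point of $K$ and satisfies~\eqref{eq:sam}.
\item[(c)] Consider the model~\eqref{eq:example} with $M=1$, $n_1=e_1$, and $r+a$ in place of $r$. For all small $\sigma$, the function $S_\theta(\cdot;\sigma)$ has a local minimizer $x'$ on $\R^d$ with
\[
x'\in D_{-(r+a)},\qquad\|x'-x^\star\|\ge\frac{\overline\Phi(r/\sigma)}{5a\mu}.
\]
\end{itemize}
\end{theorem}

Part~(b) applies to the purification problem whenever $K=[0,1]^d\cap B(x_{\mathrm{adv}},\varrho_{\mathrm{pur}})$ satisfies the stated conditions. For the model in~(c), the upper and lower bounds both have the form $\exp(-r^2/(2\sigma^2)+\Oh(\log(1/\sigma)))$. The main ingredient is the following deterministic lemma.

\begin{lemma}\label{lem:sam}
Let $F(y)=y^\top Ay+g(y)$, where $A$ is symmetric, $A\succeq\mu^2\Id$, and $g\in C^1(\R^d)$. Let $x$ be a local minimizer of $S(y)=\max_{\|\varepsilon\|\le a}F(y+\varepsilon)$, and suppose $\|\nabla g\|\le2\delta$ on $B(x,a)$. Then $\|x\|\le3\delta/\mu^2$. If, in addition, $a>4\delta/\mu^2$, then $0$ lies in the convex hull of
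\[
V=\{v:\|v\|=1,\ F(x+av)=S(x)\}.
\]
\end{lemma}

\subsubsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sam}]
Let $A=H^\top H$ and $\alpha=\alpha(r)$. By Proposition~\ref{prop:grad}, $S_\theta$ equals $\sigma^2S$ plus a constant, with $S$ as in Lemma~\ref{lem:sam}.

(a) If $x'\in D_{-(r+a)}$, then $B(x',a)\subset D_{-r}$. By~\eqref{eq:grad}, Lemma~\ref{lem:sam} applies with $\delta=\mu^2\alpha(r+a+\|x'\|)/r$. It gives $r\|x'\|\le3\alpha(r+a+\|x'\|)$, which is~\eqref{eq:sam}.

(b) Let $x\in K$ with $\lambda=\|x\|\ge\beta$. Choose $\varepsilon\in B(0,a)$ with $S(0)=F(\varepsilon)$, and choose $\varepsilon'\in\{\varepsilon,-\varepsilon\}$ with $\langle Ax,\varepsilon'\rangle\ge0$. Then
\[
\|H(x+\varepsilon')\|^2\ge\mu^2\lambda^2+\|H\varepsilon\|^2.
\]
The segment from $\varepsilon$ to $x+\varepsilon'$ has length at most $\lambda+2a$. It lies in $B(0,\lambda+a)$ and in the convex set $K+B(0,a)\subset D_{-r}$. Hence~\eqref{eq:grad} yields
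\[
S(x)-S(0)\ge F(x+\varepsilon')-F(\varepsilon)\ge\mu^2\lambda^2\Bigl(1-\frac{2\alpha(\lambda+2a)(\lambda+r+a)}{r\lambda^2}\Bigr).
\]
The fraction decreases in $\lambda$, so the right-hand side is positive by~\eqref{eq:beta}. Every minimizer over $K$ thus has norm less than $\beta$. It is a local minimizer on $\R^d$, and~(a) applies.

(c) Let $x'$ minimize $S$ over $K=B(0,r/2)$. Apply~(b) with $r/2$ in place of both $r$ and $\beta$. For small $\sigma$, it shows that $x'$ is a local minimizer on $\R^d$ and that $\|x'\|=\Oh(e^{-c/\sigma^2})$ for some $c>0$.

With $\zeta=(y_1-r-a)_+$, the model is $s(y)=-\mu y+\frac\mu2\zeta e_1$, and the function in~\eqref{eq:g} is
\[
W(y)=\mu\one_{\{\zeta>0\}}-\mu^2(r+a)\zeta-\tfrac34\mu^2\zeta^2.
\]
Thus $g(x)=\gamma(x_1)$ depends only on $x_1$. Conditionally on exceeding a nonnegative threshold, a standard normal variable has an overshoot that is stochastically dominated by $|\varXi_1|$. Consequently, uniformly in $z\le r+a$,
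\[
\gamma(z)=(\mu+\Oh(\sigma))\,\overline\Phi\Bigl(\frac{r+a-z}{\sigma}\Bigr).
\]
For fixed $x_1$, the function $S$ is strictly increasing in $\|(x_2,\dots,x_d)\|$, so $x'=x'_1e_1$. Since $\nabla g\to0$ uniformly on $B(x',a)$ as $\sigma\to0$, the last assertion of Lemma~\ref{lem:sam} provides $v\in V$ with $v_1\le0$. The inequality $F(x'+av)\ge F(x'+ae_1)$ gives
\[
-2a\mu^2(1-v_1)x'_1\ge\gamma(x'_1+a)-\gamma(x'_1+av_1)=(\mu+o(1))\,\overline\Phi(r/\sigma).
\]
As $1\le1-v_1\le2$, we conclude that $x'_1\le-\overline\Phi(r/\sigma)/(5a\mu)$ for small $\sigma$. In particular, $x'$ is a small negative multiple of $e_1$, so $x'\in D_{-(r+a)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sam}]
Suppose first that $\nabla F(z)=0$ at some maximizer $z$ of $F$ over $B(x,a)$. Then $\|Az\|\le\delta$, so $\|z\|\le\delta/\mu^2$. For every $y\in B(x,a)$,
\[
0\ge F(y)-F(z)\ge\mu^2\|y-z\|^2-4\delta\|y-z\|,
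\]
and hence $\|y-z\|\le4\delta/\mu^2$. This forces $a\le4\delta/\mu^2$. Taking $y=2x-z$ gives $\|x-z\|\le2\delta/\mu^2$, and therefore $\|x\|\le3\delta/\mu^2$.

Otherwise, every maximizer has the form $x+av$ with $v\in V$, and $\nabla F(x+av)=2\nu(v)v$ with $\nu(v)>0$. By Danskin's theorem~\cite{danskin}, the one-sided derivative of $S$ at $x$ in a direction $q$ is
\[
\max_{v\in V}\langle\nabla F(x+av),q\rangle.
\]
The set $V$ is compact. If $0$ were outside its convex hull, some $q$ would satisfy $\langle v,q\rangle<0$ on $V$. The derivative would then be negative, contradicting local minimality. Hence $\sum_i\pi_iv_i=0$ for finitely many $v_i\in V$ and weights $\pi_i\ge0$ with sum $1$.

Define
\[
\nu_i=\nu(v_i),\qquad\gamma_i=\tfrac12\nabla g(x+av_i),\qquad\Delta_i=\frac{g(x+av_i)-g(x)}a,\qquad c=\frac{S(x)-F(x)}a.
\]
Then $\|\gamma_i\|\le\delta$ and $|\Delta_i|\le2\delta$. The gradient condition and the equality $F(x+av_i)=S(x)$ read
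\begin{align}
Ax+aAv_i+\gamma_i&=\nu_iv_i,\label{eq:kkt}\\
2\langle Ax,v_i\rangle+a\,v_i^\top Av_i+\Delta_i&=c.\label{eq:level}
\end{align}
Taking the inner product of~\eqref{eq:kkt} with $v_i$ and using~\eqref{eq:level}, we find
\[
\nu_i=c-\langle Ax,v_i\rangle-\Delta_i+\langle\gamma_i,v_i\rangle.
\]
We substitute this into~\eqref{eq:kkt} and average with the weights $\pi_i$. The terms $aAv_i$ and $cv_i$ average to zero, which leaves
\[
\Bigl(\Id+\sum_i\pi_iv_iv_i^\top\Bigr)Ax=-\sum_i\pi_i\bigl[(\Id-v_iv_i^\top)\gamma_i+\Delta_iv_i\bigr].
\]
The matrix in parentheses is symmetric with all eigenvalues at least $1$, and the right-hand side has norm at most $3\delta$. Thus $\mu^2\|x\|\le\|Ax\|\le3\delta$.
\end{proof}

\end{document}
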